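# Barrier Optimization of Composite Bernstein Knots: Global Guarantees for Convex Regular Bang-Bang Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizing the knots of a composite Bernstein control makes a direct method nonconvex, even for a convex control problem. We show that the resulting program can have suboptimal local minimizers however many knots are used, and that a weighted logarithmic barrier removes them. The setting is a control-affine system with a polytopic input set, endpoint constraints, exactly integrated states, and no state path constraints. Let $K$ be the number of segments and $\mu$ the barrier weight. If $K\ge C\log(1/\mu)$ and $\mu K$ is small, every stationary point with bounded horizon, state and costate and with regular switching satisfies the minimum principle up to $O(\mu K)$. Without regularity, a number of segments polynomial in the inverse tolerance suffices. Consider next a convex problem with a unique regular bang-bang solution and a unique normal multiplier. At any sufficiently large degree, a suitable $\mu$ makes every stationary point globally optimal up to an error exponentially small in $K$. An example shows that the logarithmic number of segments is necessary at fixed degree.

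## I. Introduction

Direct methods replace an optimal control problem by a nonlinear program (NLP) in the coefficients of piecewise polynomials. If the optimal input is bang-bang, their accuracy depends on whether the knots fall on the switching times. Since neither the number of switches nor their locations are known beforehand, it is natural to let the optimizer move the knots.

MacLin, Cichella, Patterson, Acheson and Gregory [1] proposed this for composite Bernstein polynomials. They proved that $K$ segments of degree $N$ approximate a smooth function within $O(1/(K^2N))$, and they studied consistency for smooth solutions. For bang-bang inputs, they estimate the number of switches by a derivative threshold and then optimize the knots. This last step recovers the solution in their example, but it is not analyzed.

The difficulty is that the NLP is not convex in the knots. Spurious stationary points are familiar from free-knot splines [2]. In optimal control, the usual response is to estimate the switching structure first [3], [4] and then optimize the switching times locally [5], [6]. Another is to alternate local optimization with a separate search for modes to insert [7]. Recent analyses treat nearly optimal grids around smooth solutions and prescribed bang-bang patterns [8], prescribed junction structures [9], or Bernstein solutions whose control polygons are assumed to converge [10]. These results do not describe all the points at which a local solver may stop.

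We give such a description for a barrier formulation, with weight $\mu$, of the free-knot NLP.

- For nonlinear systems, a stationary point with bounded data and regular switching is an approximate extremal once $K\ge C\log(1/\mu)$. Without regularity, polynomially many segments suffice (Theorem 1).
- For convex problems with a unique regular solution and a unique normal multiplier, and for $N$ large enough, every stationary point has cost error $O(K\exp(-K/C))$ for a suitable $\mu$ (Theorem 2). Barring ties at the endpoints, its control points also reveal the optimal switching sequence (Theorem 3).
- On one fixed problem of this kind, and for all large $N$, there are local minimizers with error at least $c/N$. They exist for every $K\ge3$ without the barrier, and for $3\le K\le c_N\log(1/\mu)$ with it (Theorem 4).

The formulation combines time scaling [11], convex weights on the vertices of the input set [12], and a logarithmic penalty [13]. The proof rests on a nearly conserved quantity, in the spirit of geometric integration [14]. It shows that one well-resolved segment forces all the others to be well resolved. That surplus parameters can help nonconvex optimization is known in other settings [15].

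Section II states the problem, and Section III collects properties of composite Bernstein polynomials. Section IV presents the method and the main theorems. Section V treats the recovery of the switching sequence. Section VI gives examples, and Section VII concludes.

## II. Problem Statement

Let the input set be a polytope with vertices $u_1,\dots,u_r$, where $r\ge2$. Write $u=\sum_v\theta_vu_v$, with $\theta_v\ge0$ and $\sum_v\theta_v=1$. For dynamics $f(x,u)$ affine in $u$, put $f_v=f(\cdot,u_v)$.

**Problem 1 (Problem $P$).** Minimize $J=E(x(t_f))$ over $t_f$ and measurable weights $\theta$, subject to
$$\dot x=\sum_v\theta_vf_v(x),\qquad x(0)=x_0,\qquad e(x(t_f))=0,$$
where $f_v\in\mathcal C^2$ and $E,e\in\mathcal C^1$.

Time and any running cost affine in $u$ may be included in $x$. A fixed final time is then one component of $e$.

Given a multiplier $(\nu_0,\nu)\ne0$ with $\nu_0\ge0$, define the costate and the *switching functions* by
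$$\dot p=-\sum_v\theta_vDf_v(x)^\top p,\qquad p(t_f)=\nu_0\nabla E+De^\top\nu,\qquad \lambda_v=p\cdot f_v(x).$$
Differentiation gives
$$\dot\lambda_v=\sum_w\theta_w\Omega_{wv},\qquad \Omega_{wv}=p\cdot(Df_vf_w-Df_wf_v)=-\Omega_{vw}.\tag{1}$$
A feasible trajectory is an *extremal* if $\lambda_v\ge0$ for all $v$ and $\sum_v\theta_v\lambda_v=0$ almost everywhere. This is Pontryagin's minimum principle.

**Definition 1.** A feasible trajectory with a multiplier $(1,\nu)$ is an *$\varepsilon$-extremal* if
$$\lambda_v(t)\ge0\quad\text{for all }v,t,\qquad \int_0^{t_f}\sum_v\theta_v\lambda_v\,dt\le\varepsilon.$$

**Definition 2.** Problem $P$ is *convex* if $t_f$ is fixed, $J$ is a convex functional of $u$, $e(x(t_f))$ is an affine functional of $u$, and all trajectories on $[0,t_f]$ lie in one compact set.

This includes linear time-varying systems with affine terminal constraints, a convex terminal cost, and a running cost $F(t,x)+c(t)^\top u$ convex in $x$. In a convex problem, any two feasible controls satisfy
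$$J(\theta')-J(\theta)\ge\int_0^{t_f}\sum_v(\theta'_v-\theta_v)\lambda_v\,dt,\tag{2}$$
where $\lambda$ is computed along $\theta$ with $\nu_0=1$. Indeed, the right side is the directional derivative of the convex functional $J+\nu\cdot e$. Hence an $\varepsilon$-extremal has $J\le J^*+\varepsilon$, where $J^*$ is the optimal cost.

**Definition 3.** Order the switching functions at each time as $\lambda_{(1)}\le\dots\le\lambda_{(r)}$, and let $g=\lambda_{(2)}-\lambda_{(1)}$. They are *$\kappa$-regular* if
$$|\{t:g(t)\le z\}|\le\kappa z\quad\text{for all }z>0,$$
and, when $r\ge3$, also $\lambda_{(3)}-\lambda_{(1)}\ge1/\kappa$ at all times.

An extremal is *regular* if the minimizing vertex is unique except at finitely many times, at each of which exactly two vertices $v,w$ tie and $\Omega_{wv}\ne0$. This is the usual requirement that switches be simple and occur one at a time.

## III. Composite Bernstein Approximation

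Let $0=t_0<\dots<t_K=t_f$, $I_k=[t_{k-1},t_k]$ and $h_k=t_k-t_{k-1}$. On $I_k$ we use the variable $s=(t-t_{k-1})/h_k$ and take
$$\theta_v=\sum_{j=0}^N\bar\theta^{[k]}_{vj}b_j(s),\qquad b_j(s)=\binom Njs^j(1-s)^{N-j},$$
with $\bar\theta^{[k]}_{vj}\ge0$ and $\sum_v\bar\theta^{[k]}_{vj}=1$. The input is then a composite Bernstein polynomial with control points in the polytope, so it is admissible at all times. It may jump at the knots.

We omit $k$ when the segment is clear, and write $\langle\cdot\rangle$ for the average over $j=0,\dots,N$. The functions $\beta_j=(N+1)b_j$ are probability densities on $[0,1]$. For a function $\lambda$ on the segment, put $\bar\lambda_j=\int_0^1\lambda\beta_j\,ds$. Every polynomial $d=\sum_j\bar d_jb_j$ satisfies
$$\int_0^1d(s)\lambda(s)\,ds=\langle\bar d_j\bar\lambda_j\rangle,\qquad (1-s)d'(s)=\sum_{j<N}(N-j)(\bar d_{j+1}-\bar d_j)b_j(s).\tag{3}$$
We also use
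$$\sum_jb_j(s)\int_0^1|s'-s|\beta_j(s')\,ds'\le\frac1{\sqrt{N+1}}.\tag{4}$$
This follows by Cauchy–Schwarz from the second central moment of the Bernstein–Durrmeyer operator [16], which equals $\frac{2(N-3)s(1-s)+2}{(N+2)(N+3)}$.

## IV. Proposed Direct Method

Introduce the *dwell times* $\bar d^{[k]}_{vj}=h_k\bar\theta^{[k]}_{vj}$. They determine both the knots and the control points.

**Problem 2 (Problem $P_\mu$).** Given $K$, $N$ and $\mu>0$, minimize
$$\Psi=E(x(t_K))-\mu\sum_{k=1}^K\sum_{v=1}^r\big\langle\log\bar d^{[k]}_{vj}\big\rangle$$
over the knots and the positive weights, subject to $e(x(t_K))=0$. The state solves the differential equation of Problem $P$ exactly.

The second term is a logarithmic barrier for the constraints $\bar\theta_{vj}\ge0$ and $h_k\ge0$, with weights $\mu/(N+1)$ and $r\mu$ respectively. A *stationary point* is a feasible point at which the derivative of $\Psi+\nu\cdot e$ vanishes for some $\nu$. Its costate is computed with the multiplier $(1,\nu)$. Throughout, we set
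$$\varepsilon=r\mu K,\qquad L=\max_{t,v,w}|\Omega_{wv}(t)|,\qquad \Pi(t)=\prod_v\lambda_v(t).$$
By (1), the oscillation of $\lambda_v$ over a segment satisfies
$$\operatorname{osc}\lambda_v\le L\sum_{w\ne v}\langle\bar d_{wj}\rangle\le Lh.\tag{5}$$

The next three lemmas concern one segment of a stationary point. They are proved in Appendices I–III.

**Lemma 1.** There are numbers $\eta_j$ with $\langle\eta_j\rangle=0$ and $|\eta_j|\le Lh$ such that
$$\bar\lambda_{vj}-\eta_j=\mu/\bar d_{vj}\qquad\text{for all }v,j.\tag{6}$$
In particular, the mean of $\lambda_v$ over the segment is $\langle\mu/\bar d_{vj}\rangle\ge\mu/h$, and
$$\int_{I_k}\theta_v\lambda_v\,dt=\mu+\zeta_v,\qquad \zeta_v=\langle\bar d_{vj}\eta_j\rangle,\qquad\sum_v\zeta_v=0.\tag{7}$$

Summing (7) gives
$$\int_0^{t_f}\sum_v\theta_v\lambda_v\,dt=\varepsilon.\tag{8}$$
A stationary point is therefore an $\varepsilon$-extremal exactly when all its switching functions are nonnegative.

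**Lemma 2.** If all $\lambda_v$ are positive at an endpoint $t$ of the segment, then
$$\log\Pi(t)\le\sum_v\big\langle\log(\mu/\bar d_{vj})\big\rangle.$$

In Lemma 3 and Theorem 1, we assume $t_f,\|x\|_\infty,\|p\|_\infty\le\Lambda$. Constants depend only on the fields $f_v$, on $\Lambda$, and on $\kappa$ where it appears. They do not depend on $K$, $N$ or $\mu$.

**Lemma 3.** There is $R_0$ with the following property. Number the vertices so that the switching functions take values $\ell_1\le\dots\le\ell_r$ at an endpoint of the segment. Suppose $\ell_1>0$ and $\prod_v\ell_v\ge R\mu$, with $R\ge R_0$. Then, for all $v$, $j$ and $t\in I_k$,
$$\lambda_v(t)=\ell_v\big(1+O(R^{-1})\big),\qquad \bar d_{vj}=\frac{\mu}{\ell_v}\big(1+O(R^{-1})\big),\qquad|\zeta_v|\le\frac{C\mu}{R^2}\frac{\ell_1}{\ell_2}.$$

**Theorem 1.** Consider a stationary point of Problem $P_\mu$, of any degree $N\ge0$, with $t_f,\|x\|_\infty,\|p\|_\infty\le\Lambda$ and $\varepsilon\le1$. There is a constant $C$ such that it is an $\varepsilon$-extremal whenever either

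(a) $K\ge C\varepsilon^{-3(r-1)/2}$, or

(b) its switching functions are $\kappa$-regular and $K\ge C\log(1/\mu)$.

In both cases,
$$0.9\mu\le\bar d^{[k]}_{vj}\lambda_v(t)\le1.1\mu\qquad\text{for all }k,v,j\text{ and }t\in I_k.\tag{9}$$

**Proof:** We show that $\Pi$ is nearly conserved, deduce that one knot with large $\Pi$ suffices, and then find such a knot.

**Step (1).** By (1),
$$\dot\Pi=\sum_wG_w\theta_w\lambda_w,\qquad G_w=\sum_{v\ne w}\Omega_{wv}\prod_{z\ne v,w}\lambda_z.$$
The functions $G_w$ are bounded and Lipschitz, with constants controlled by $\Lambda$. Antisymmetry of $\Omega$ gives $\sum_wG_w=0$.

Consider a segment to which Lemma 3 applies. Each $\theta_w\lambda_w$ is nonnegative there, with integral at most $r\mu$. Replacing $G_w$ by $G_w(t_{k-1})$ therefore changes $\int_{I_k}\dot\Pi$ by $O(\mu h_k)$. After this replacement, the terms $\mu$ in (7) cancel. Hence
$$|\Pi(t_k)-\Pi(t_{k-1})|\le C\mu\Big(h_k+R^{-2}\frac{\ell_1}{\ell_2}\Big).\tag{10}$$

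**Step (2).** Let $R_1\ge R_0$ be a large constant. Call a knot *good* if all $\lambda_v$ are positive there and $\Pi=2R\mu$, where $R\ge R_1K^{1/3}$ in case (a) and $R\ge R_1$ in case (b).

Start from a good knot and move in either direction. We claim that every knot satisfies
$$\lambda_v>0\ \text{ for all }v,\qquad R\mu\le\Pi\le4R\mu.\tag{11}$$
Suppose this holds at the knots visited so far. Lemma 3 applies to the segments already crossed and to the next one, so positivity holds at the next knot. It remains to sum (10) over these segments.

In case (a), the sum is at most $C\mu(1+K/R^2)$. This is less than $R\mu$ if $R_1$ is large.

In case (b), $1/\kappa\le\ell_v\le C$ for $v\ge3$, so (11) gives $cR\mu\le\ell_1\ell_2\le CR\mu$. Lemma 3 gives $h_k\ge\mu/(2\ell_1)$ and $g\le2\ell_2$ on $I_k$. Thus $\ell_2\ge c(g+\sqrt{R\mu})$ on $I_k$, and
$$\frac{\ell_1}{\ell_2}\le\frac{2h_k(\ell_1\ell_2)^2}{\mu\ell_2^3}\le CR^2\mu\int_{I_k}\frac{dt}{(g+\sqrt{R\mu})^3}.$$
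Regularity implies $\int_0^{t_f}(g+z)^{-3}dt\le\kappa/(2z^2)$. The sum of (10) is therefore at most $C\mu(1+1/R)$, again less than $R\mu$ if $R_1$ is large.

This proves (11) by induction. Lemma 3 then applies to every segment and gives (9) for large $R_1$. With (8), the theorem follows as soon as one good knot exists.

**Step (3).** In case (a), the shortest segment has $h\le\Lambda/K$. On it, Lemma 1 and (5) give
$$\lambda_v\ge\frac\mu h-Lh\ge\frac{\varepsilon}{r\Lambda}-\frac{L\Lambda}K\ge\frac{\varepsilon}{2r\Lambda}.$$
Thus $\Pi/\mu\ge c\varepsilon^{r-1}K\ge2R_1K^{1/3}$ if the constant in (a) is large. Its endpoints are good.

In case (b), take any segment. Let $\ell_1\le\dots\le\ell_r$ be the values at its left endpoint, now of unknown sign, and put $\gamma=\ell_2-\ell_1$. We claim that, for a small constant $c_0$,
$$h\le c_0(\gamma+\sqrt\mu)\quad\Longrightarrow\quad\ell_1\ge\frac\mu{2h}.\tag{12}$$
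By Lemma 1, it suffices to show $\operatorname{osc}\lambda_1\le\mu/(2h)$. If $\gamma\le\sqrt\mu$, this follows from (5) and $h^2\le4c_0^2\mu$. Otherwise $h\le2c_0\gamma$, and (6) gives, for $w\ge2$,
$$\mu/\bar d_{wj}>\bar\lambda_{wj}-\bar\lambda_{1j}\ge\gamma-2Lh\ge\gamma/2.$$
Then (5) yields $\operatorname{osc}\lambda_1\le2rL\mu/\gamma\le\mu/(2h)$, proving (12).

Suppose no knot is good. When the hypothesis of (12) holds, we have
$$2R_1\mu>\prod_v\ell_v\ge c\,\frac\mu h\Big(\gamma+\frac\mu h\Big).$$
Whether or not that hypothesis holds, it follows that $h\ge c(\gamma+\sqrt\mu)$. Since $g$ is $2L$-Lipschitz, $g+\sqrt\mu\le Ch_k$ throughout every $I_k$. Consequently
$$K\le C\int_0^{t_f}\frac{dt}{g+\sqrt\mu}\le C'\log(1/\mu),$$
by regularity and $\mu\le1/2$. Taking the constant in (b) larger than $C'$ gives a contradiction. ∎

The regularity required in (b) is inherited from a nearby extremal. The following lemma is proved in Appendix IV.

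**Lemma 4.** Let $t_f$ be fixed, and let $(x^*,p^*)$ be a regular extremal with $\nu_0=1$. There are $\delta,\kappa>0$ such that every stationary point satisfying
$$\|(x,p)-(x^*,p^*)\|_\infty\le\delta,\qquad\mu\le\delta,\qquad\max_kh_k\le\delta\sqrt{N+1}$$
has $\kappa$-regular switching functions.

For large $N$, the last condition holds for every placement of the knots. For convex problems, the first condition can also be removed.

**Assumption 1.** Problem $P$ is convex and has a unique optimal input $u^*$. Its multiplier is unique up to a positive factor and has $\nu_0>0$. The corresponding extremal is regular.

**Theorem 2.** Let Problem $P$ be convex. The constants below depend only on the problem.

(a) Suppose $e$ only fixes the final time. If $N\ge0$, $\varepsilon\le1$ and $K\ge C\varepsilon^{-3(r-1)/2}$, then every stationary point of Problem $P_\mu$ has $J\le J^*+\varepsilon$.

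(b) Suppose Assumption 1 holds, $N\ge N_0$, $\varepsilon\le\varepsilon_0$ and $K\ge C\log(1/\mu)$. Then Problem $P_\mu$ has a minimizer, every local minimizer is stationary, and every stationary point satisfies
$$0\le J-J^*\le\varepsilon,\qquad\|u-u^*\|_{L^1}\le C\sqrt\varepsilon.$$
In particular, for large $K$, the choice $\mu=\exp(-K/C)$ gives $J-J^*\le rK\exp(-K/C)$ at every stationary point.

**Proof:** Let $\tilde e$ collect the constraints other than the final time, and split $\nu=(\tilde\nu,\nu_t)$ accordingly. The multiplier $\nu_t$ only adds a constant to the time component of $p$, and the same constant to every $\lambda_v$.

In case (a), the rest of the costate is bounded, so $\lambda_v=\nu_t+O(1)$. Equation (8) bounds $\nu_t$. Theorem 1(a) and (2) now apply.

We prove (b) in three steps.

**Step (1).** The attainable values of $\tilde e$ form a convex set with $0$ in its interior. Otherwise a supporting hyperplane would give $u^*$ a multiplier with $\nu_0=0$.

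Choose finitely many controls, with weights bounded away from zero, whose values of $\tilde e$ have $0$ in the interior of their convex hull. On any knots, replace each by the composite Bernstein control with $\bar\theta_{vj}=\int_0^1\theta_v\beta_j\,ds$. The affine functional $\tilde e$ has a Lipschitz kernel by (1), so (4) shows that its values change by $O(N^{-1/2})$.

For large $N$, Problem $P_\mu$ is therefore feasible on any knots, and the map from the weights to $\tilde e$ has surjective derivative. Together with the final-time constraint, this makes the constraint gradients independent. Local minimizers are thus stationary. A minimizer exists because $\Psi\to\infty$ when any dwell time tends to zero.

**Step (2).** Take any sequence of stationary points with $N\to\infty$ and $\varepsilon\to0$. We show that $(x,p)\to(x^*,p^*)$ uniformly. By (4) and (6),
$$\lambda_v(t)\ge\sum_jb_j(s)\eta_j-\frac{Lh}{\sqrt{N+1}}.$$
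The sum has zero integral on each segment, so
$$\int_0^{t_f}\min_v\lambda_v\,dt\ge-\frac{Lt_f^2}{\sqrt{N+1}}.\tag{13}$$
Divide the multipliers and costates by $|(1,\nu)|$. Along a subsequence, the multipliers converge to a unit vector $(\nu_0,\nu)$, the weights converge weakly, and the states and costates converge uniformly.

By (8) and (13), the limit satisfies $\int\sum_v\theta_v\lambda_v=0\le\int\min_v\lambda_v$. Its control therefore minimizes the Hamiltonian almost everywhere. The minimized Hamiltonian of an autonomous system is constant, so it is zero and the limit is an extremal.

By convexity, the limit control minimizes $\nu_0J+\tilde\nu\cdot\tilde e$. If $\nu_0=0$, Step (1) forces $\tilde\nu=0$. Then $\lambda_v\equiv\nu_t$, so $\nu_t=0$, a contradiction. Hence $\nu_0>0$ and the limit is optimal. Assumption 1 identifies it and its multiplier, which proves the convergence.

**Step (3).** For large $N_0$ and small $\varepsilon_0$, Step (2) shows that every stationary point meets the hypotheses of Lemma 4. Theorem 1(b) and (2) give $J\le J^*+\varepsilon$.

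Let $v^*(t)$ be the optimal vertex, and let $g^*$ be the gap of the optimal switching functions. Applying (2) along the optimal control gives $\int g^*(1-\theta_{v^*})\,dt\le\varepsilon$. The set where $g^*\le\sqrt\varepsilon$ has measure $O(\sqrt\varepsilon)$, because the ties are transversal. Splitting the integral there yields $\int(1-\theta_{v^*})\,dt\le C\sqrt\varepsilon$. ∎

**Remark 1.** Theorem 2 covers saddle points as well as local minimizers. It applies, from any initial knots, to any method whose accumulation points are stationary. It does not bound the number of iterations.

**Remark 2.** Theorem 1 also holds for classical switching-time optimization. Let each segment apply $u_1,\dots,u_r$ in turn for durations $d_v$, and use the barrier $-\mu\sum_{k,v}\log d^{[k]}_v$. Stationarity says that $\lambda_v=\mu/d_v$ on the arc of $u_v$. Thus $\zeta_v=0$, and each $\lambda_v$ is at least $\mu/h$ somewhere on the segment. This also gives the bound $\mu/d_w\ge\gamma-2Lh$ used for (12). Lemma 3 follows arc by arc, since the arc of $u_v$ changes $\lambda_w$ by at most $L\mu/\lambda_v\le C\lambda_w/R$. The rest of the proof is unchanged.

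## V. Knotting Method

Under Assumption 1, the number of switches need not be estimated before solving the NLP. It can be read from the result:

1. Find any stationary point of Problem $P_\mu$.
2. In time order, label a control point by $v$ if $\bar\theta_{vj}\ge3/4$, and skip it if no such $v$ exists.
3. Merge consecutive equal labels.

**Theorem 3.** In the setting of Theorem 2(b), suppose the optimal extremal has no tie at $0$ or $t_f$. If $N_0$ is large enough and $\varepsilon_0$ is small enough, this procedure returns exactly the sequence of vertices taken by $u^*$.

**Proof:** Near a tie between $v$ and $w$, the difference $\lambda_v^*-\lambda_w^*$ changes sign. Appendix IV shows that $\lambda_v-\lambda_w$ is strictly monotone there. Since $\lambda$ is uniformly close to $\lambda^*$, its minimizing vertex runs through the same sequence as $u^*$.

If $\bar\theta_{vj}\ge3/4$, then (9) gives $\lambda_w\ge(2.7/1.1)\lambda_v$ throughout the segment for every $w\ne v$. Each label is therefore the minimizing vertex on its whole segment.

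Conversely, at the midpoint of an optimal arc with vertex $v$, the value $\lambda_v$ is as small as we wish, while the other switching functions are bounded away from zero. By (9), the segment containing this point receives the label $v$. No arc is missed. ∎

## VI. Examples

### Bang-Bang Example

The example in [1] minimizes $\int_0^2(3u-2y)\,dt$ subject to $\dot y=y+u$, $y(0)=4$, $y(2)=39.392$ and $0\le u\le2$. The coefficient of $u$ in the Hamiltonian is
$$5\nu_0+(\tilde\nu-2\nu_0)\exp(2-t).$$
Neither $u\equiv0$ nor $u\equiv2$ meets the terminal condition, so this coefficient must vanish in $(0,2)$. Hence $\nu_0>0$, and the coefficient is strictly increasing. The optimal input switches once, from $2$ to $0$. The terminal condition fixes the switching time, which in turn fixes the multiplier. Assumption 1 holds, and Theorems 2 and 3 apply.

### A Problem with Spurious Local Minimizers

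**Theorem 4.** There are a scalar-input problem satisfying Assumption 1, whose optimal input has two switches, and constants $c,N_1>0$ such that the following hold for every $N\ge N_1$.

(a) For every $K\ge3$, the free-knot NLP without barrier has a local minimizer with $J\ge J^*+c/N$.

(b) There is $c_N>0$ such that Problem $P_\mu$ has a local minimizer with $J\ge J^*+c/N$ whenever $3\le K\le c_N\log(1/\mu)$.

**Proof:** Minimize $J=\int_0^T\phi(t)u\,dt$ with $0\le u\le1$ and $T=1.04$. Choose a smooth $\phi$ with $|\phi'|\le1$ such that:

- $\phi(t)=t$ on $[0,1/4]$ and $\phi(t)=1-t$ on $[3/4,1.01]$;
- $\phi$ is concave on $[0,1.01]$;
- $\phi$ has exactly one zero $\xi$ in $[1.01,T]$, and this zero is simple and interior.

The optimal input is the indicator of $(1,\xi)$, and Assumption 1 holds. Write $a=t_{K-2}$ and $\tau=t_{K-1}$, and consider the region
$$\mathcal W:\qquad a\le\tfrac18,\qquad\tfrac34\le\tau\le\tau_+:=1+\frac1{24(N+2)}.$$

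**Step (1).** Every point of $\mathcal W$ has $J\ge J^*+c/N$. Indeed, $\xi$ lies in the last segment, at a distance from its ends that is bounded below. Since $\sum_j|b_j'(s)|\le\sqrt{N/(s(1-s))}$, we have $|\dot u|\le C\sqrt N$ near $\xi$. On one side of $\xi$, therefore, $|u-u^*|\ge1/4$ over a length $c/\sqrt N$. The bound follows from $J-J^*=\int|\phi||u-u^*|$.

**Step (2).** On $[a,\tau]$, concavity gives $\phi\ge\frac14s(1-s)-\frac1{24(N+2)}$. Integration against $\beta_j$ yields
$$\bar\phi_j\ge\frac{(j+1)(N+1-j)}{8(N+2)(N+3)},\qquad\langle1/\bar\phi_j\rangle\le C\log(N+2).\tag{14}$$
All moments on the first $K-1$ segments are thus positive. For given knots in $\mathcal W$, the least cost is
$$V(\tau)=\sum_j\min(0,M_j),\qquad M_j=\int_\tau^T\phi(t)\,b_j\Big(\frac{t-\tau}{T-\tau}\Big)dt.$$
We show that $V$ attains its minimum on $[3/4,\tau_+]$ only in the interior.

For large $N$ and $\tau\in[1,\tau_+]$, we have $M_0<0<M_N$. The sequence $M_j$ changes sign once, because $\phi$ does and $b_{j+1}/b_j$ is increasing. Hence $V=\min_i\sum_{j\le i}M_j$. With $h=T-\tau\le0.04$, (3) gives
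$$\frac d{d\tau}\sum_{j\le i}M_j=-\phi(\tau)+\frac{N-i}hM_i.$$
For a minimizing $i$, we have $M_i\le0\le M_{i+1}$. The densities $\beta_i$ and $\beta_{i+1}$ are stochastically ordered, and their means differ by $1/(N+2)$. Therefore
$$|M_i|\le M_{i+1}-M_i\le\frac{h^2}{(N+1)(N+2)}.$$
At $\tau_+$ the derivative is at least $(1/24-0.04)/(N+2)>0$, so $\tau_+$ is not a minimizer.

Also $V(3/4)>V(1)$. The zero polynomial has cost $0>V(1)$. Any other admissible polynomial on $[3/4,T]$ has positive cost on $[3/4,1]$, and its restriction to $[1,T]$ has admissible control points by de Casteljau subdivision.

An interior minimizer of $V$, any $a<1/8$, and optimal control points now give a local minimizer without barrier. This proves (a).

**Step (3).** For (b), fix $N$. By decreasing $c_N$, we may assume that $\mu$ is as small as needed and $K\le\log(1/\mu)$. Take a minimizer of $\Psi$ over $\mathcal W$, which exists because the barrier diverges at zero dwell times.

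On $\mathcal W$ we have $\Psi\ge V(\tau)-C\mu K$. For comparison, take the minimizer of Step (2) with uniform knots on $[0,1/8]$, and move its control points a distance $\mu$ into $(0,1)$. This has $\Psi\le\min V+C\mu K\log(K/\mu)$. For small $\mu$, the minimizing $\tau$ is therefore interior.

It remains to exclude $a=1/8$, so suppose equality holds. Stationarity in the control points reads
$$h\bar\phi_j=\frac\mu{\bar u_j}-\frac\mu{1-\bar u_j}.$$
On each of the first $K-1$ segments, this gives $\bar u_j<1/2$ and
$$\frac\mu{h\bar\phi_j+2\mu}\le\bar u_j\le\frac\mu{h\bar\phi_j},\qquad0\le\int_{I_k}\phi u=\mu-\mu\Big\langle\frac{\bar u_j}{1-\bar u_j}\Big\rangle\le\mu.\tag{15}$$
Define $Q$ on each segment by $\dot Q=-\phi'u$ and $\int_{I_k}(Q+\phi u)\,dt=2\mu$. Differentiation at fixed control points gives $\partial\Psi/\partial t_k=Q(t_k+)-Q(t_k-)$. Thus $Q$ is continuous on $[0,a)$, and
$$Q(a+)\le Q(a-).\tag{16}$$

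Put $\chi=\phi+(\tau-t)\phi'$. By (15),
$$(\tau-a)Q(a+)=2\Big(\mu-\int_a^\tau\phi u\Big)+\int_a^\tau\chi u\ge\int_a^\tau\chi u.$$
Concavity gives $\chi\ge\phi(\tau)\ge-1/(24(N+2))$. On $[1/8,1/4]$, we have $\chi=\tau\ge3/4$ and $u\ge\mu$. Finally, (14) and (15) give $\int_a^\tau u\le C\mu\log(N+2)$. Hence $Q(a+)\ge\mu/16$ if $N_1$ is large.

**Step (4).** On $[0,a]$, we have $\phi=t$ and $\dot Q=-u$. The mean of $Q$ on $I_k$ lies in $[\mu/h_k,2\mu/h_k]$. Put $y_k=t_kQ(t_k)$, using the left limit at $a$. By (15),
$$y_k-y_{k-1}=2\mu-2\int_{I_k}tu\le\frac{4\mu}{h_k}\int_{I_k}u.\tag{17}$$
For $k\ge2$, the bounds $\mu/h_k\le Q(t_{k-1})$ and $\int_{I_k}u\le\mu/t_{k-1}$ then give
$$y_k\le y_{k-1}\big(1+4\mu/t_{k-1}^2\big).$$

Let $q=256(N+6)$, and let $l\le K-2$ be the largest index with $t_{l-1}\le t_l/q$. Such an index exists because $t_0=0$. For small $c_N$, we have $t_l\ge q^{-K}/8\ge\mu^{1/4}$.

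On $I_l$, the moments satisfy $\bar\phi_j\ge t_l/(N+2)$. Thus $\int_{I_l}u\le(N+2)\mu/t_l$ and $Q(t_{l-1})\le(N+6)\mu/t_l$. Equation (17) gives $y_l\le(N+6)(q^{-1}+8\sqrt\mu)\mu$. Therefore
$$Q(a-)=8y_{K-2}\le8(1+4\sqrt\mu)^K(N+6)(q^{-1}+8\sqrt\mu)\mu<\frac\mu{16}$$
for small $\mu$. This contradicts (16). The minimizer lies in the interior of $\mathcal W$, so it is a local minimizer of Problem $P_\mu$. ∎

Three segments represent the solution of this problem exactly. At a fixed large degree, however, the number of segments needed to exclude these local minimizers is of order $\log(1/\mu)$, by Theorems 2 and 4.

## VII. Conclusion

Optimizing the knots of a composite Bernstein control can stall at a cost error of order $1/N$, however many knots are supplied. A weighted logarithmic barrier prevents this when the number of segments is at least logarithmic in the inverse barrier weight. Under Assumption 1 and at sufficiently large degree, a suitable weight makes every stationary point exponentially accurate in the number of segments.

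For nonconvex problems, the guarantee is approximate extremality rather than global optimality. State path constraints, running costs that are not affine in the input, and errors from discretizing the state equation are not covered.

## Appendix I: Proof of Lemma 1

Use the dwell times as coordinates. They are constrained only by the requirement that $\sum_v\bar d_{vj}$ be independent of $j$ on each segment. In the variable $s$, the dynamics are $x'=\sum_vd_vf_v(x)$, where $d_v=\sum_j\bar d_{vj}b_j$. The adjoint formula gives
$$\frac{\partial(\Psi+\nu\cdot e)}{\partial\bar d_{vj}}=\frac1{N+1}\Big(\bar\lambda_{vj}-\frac\mu{\bar d_{vj}}\Big).$$
An array is orthogonal to all admissible variations exactly when it is independent of $v$ and has zero sum over $j$. This proves (6). Averaging (6), and using (3) and $\sum_v\bar d_{vj}=h$, gives the formula for the mean and (7).

If $\eta_j-\eta_i>Lh$, then (5) and (6) imply $\bar d_{vj}>\bar d_{vi}$ for every $v$. This is impossible, since both families sum to $h$. The $\eta_j$ thus differ by at most $Lh$ and have mean zero, so $|\eta_j|\le Lh$. ∎

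## Appendix II: Proof of Lemma 2

By reflection in $s$, it suffices to treat the left endpoint. Let $H(s)=\sum_vd_v(s)\lambda_v(s)$. Antisymmetry in (1) gives $H'=\sum_vd_v'\lambda_v$, and (7) gives $\int_0^1H=r\mu$. Integration by parts and (3) yield
$$r\mu-H(0)=\frac1{N+1}\sum_v\sum_{j<N}(N-j)(\bar d_{v,j+1}-\bar d_{vj})\bar\lambda_{vj}.$$
Substitute (6). The terms in $\eta_j$ vanish, because $\sum_v\bar d_{vj}$ does not depend on $j$. Using $y-1\ge\log y$, we obtain
$$r-\frac{H(0)}\mu=\sum_v\sum_{j<N}\frac{N-j}{N+1}\Big(\frac{\bar d_{v,j+1}}{\bar d_{vj}}-1\Big)\ge\sum_v\big(\langle\log\bar d_{vj}\rangle-\log\bar d_{v0}\big).$$
The same inequality also gives
$$r-\frac{H(0)}\mu=\sum_v\Big(1-\frac{\bar d_{v0}\lambda_v(0)}\mu\Big)\le-\sum_v\log\frac{\bar d_{v0}\lambda_v(0)}\mu.$$
Comparing the two bounds proves the lemma. ∎

## Appendix III: Proof of Lemma 3

By Lemma 2, some $j$ satisfies $R\mu\le\prod_v(\mu/\bar d_{vj})$. Lemma 1 and (5) give
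$$|\mu/\bar d_{vj}-\ell_v|\le2Lh\qquad\text{for all }v,j.\tag{18}$$
The factor with the largest dwell time is at most $r\mu/h$. Among the other factors, one has index $1$ or $2$ and is at most $\ell_2+2Lh$. The remaining factors are bounded. Hence $Rh\le C(\ell_2+h)$, so $h\le C\ell_2/R$ if $R_0$ is large.

The first two assertions now follow for $v\ge2$ from (5) and (18). Since $\ell_1\ell_2\ge cR\mu$, (5) also gives
$$\operatorname{osc}\lambda_1\le C\mu/\ell_2\le C\ell_1/R.$$

The numbers $\bar d_{1j}=h-\sum_{v\ge2}\bar d_{vj}$ vary with $j$ by at most $C\mu/(R\ell_2)$. By (18), each is at least $\mu/(2\ell_2)$. They therefore agree up to a factor $1+O(1/R)$. The average of $\mu/\bar d_{1j}$ is the mean of $\lambda_1$, which is $\ell_1(1+O(1/R))$. This proves the second assertion for $v=1$.

Finally, (6) with $v=1$ gives $\eta_j=O(\ell_1/R)$. For $v\ge2$,
$$|\zeta_v|=\big|\big\langle(\bar d_{vj}-\mu/\ell_v)\eta_j\big\rangle\big|\le\frac{C\mu\ell_1}{R^2\ell_v},$$
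and $\zeta_1=-\sum_{v\ge2}\zeta_v$. ∎

## Appendix IV: Proof of Lemma 4

The functions $\lambda_v$ and $\Omega_{wv}$ are within $C\delta$ of their values along the extremal, and $\min_v\lambda_v^*\equiv0$.

Every segment satisfies $\mu/h\le C\sqrt\delta$. This is immediate if $h\ge\sqrt\mu$. Otherwise, Lemma 1 and (5) give $\mu/h\le\min_v\lambda_v(t_k)+Lh\le C\sqrt\delta$.

Around each tie between vertices $v$ and $w$, fix an interval on which $|\Omega^*_{wv}|\ge c$ and $\lambda_z^*\ge\max(\lambda_v^*,\lambda_w^*)+c$ for every other vertex $z$. Outside these intervals, $g$ is bounded below when $\delta$ is small. The bound on $\lambda_{(3)}-\lambda_{(1)}$ then holds everywhere.

Let $t$ lie in one of these intervals, and let $s$ be its coordinate in its segment. Put $m_j=h\int_0^1|s'-s|\beta_j(s')\,ds'$. By (4), $\sum_jb_j(s)m_j\le\delta$. The indices with $m_j>\sqrt\delta$ thus have total weight at most $\sqrt\delta$. For the other indices and $z\ne v,w$, (6) gives
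$$\mu/\bar d_{zj}>\bar\lambda_{zj}-\bar\lambda_{vj}\ge\lambda_z(t)-\lambda_v(t)-2L\sqrt\delta\ge c/2.$$
Hence $\bar\theta_{zj}\le2\mu/(ch)\le C\sqrt\delta$ for these indices, and $\theta_z(t)\le C\sqrt\delta$. By (1),
$$\frac d{dt}(\lambda_v-\lambda_w)=(\theta_v+\theta_w)\Omega_{wv}+O(\sqrt\delta)=\Omega^*_{wv}+O(\sqrt\delta).$$
For small $\delta$, this difference is strictly monotone, with slope at least $c/2$ in magnitude. Since $g=|\lambda_v-\lambda_w|$ on the interval, the measure bound in Definition 3 follows. ∎

## References

[1] G. MacLin, V. Cichella, A. Patterson, M. Acheson, and I. Gregory, "Optimal control using composite Bernstein approximants," arXiv:2407.18081, 2024.

[2] D. L. B. Jupp, "Approximation to data by splines with free knots," *SIAM J. Numer. Anal.*, vol. 15, 1978.

[3] Q. Gong, F. Fahroo, and I. M. Ross, "Spectral algorithm for pseudospectral methods in optimal control," *J. Guid. Control Dyn.*, vol. 31, 2008.

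[4] Y. M. Agamawi, W. W. Hager, and A. V. Rao, "Mesh refinement method for solving bang-bang optimal control problems using direct collocation," *AIAA SciTech Forum*, 2020.

[5] H. Maurer, C. Büskens, J.-H. R. Kim, and C. Y. Kaya, "Optimization methods for the verification of second order sufficient conditions for bang-bang controls," *Optim. Control Appl. Methods*, vol. 26, 2005.

[6] M. Aghaee and W. W. Hager, "The switch point algorithm," *SIAM J. Control Optim.*, vol. 59, 2021.

[7] M. Egerstedt, Y. Wardi, and H. Axelsson, "Transition-time optimization for switched-mode dynamical systems," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[8] L. J. Colombo, A. Ibeas, and P. Balaguer, "Asymptotically optimal sampling grids for bilinear control systems with application to open quantum systems," arXiv:2612.16753, 2026.

[9] E. Trélat and D. Mortari, "State-constrained optimal control with the theory of functional connections: squared slacks and junction exponents," arXiv:2611.13047, 2026.

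[10] V. Cichella, I. Kaminer, C. Walton, N. Hovakimyan, and A. Pascoal, "Costate estimation and covector mapping for Bernstein polynomial direct methods in optimal control," arXiv:2611.00250, 2026.

[11] H. W. J. Lee, K. L. Teo, V. Rehbock, and L. S. Jennings, "Control parametrization enhancing technique for time optimal control problems," *Dynam. Systems Appl.*, vol. 6, 1997.

[12] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.

[13] J. F. Bonnans and T. Guilbaud, "Using logarithmic penalties in the shooting algorithm for optimal control problems," *Optim. Control Appl. Methods*, vol. 24, 2003.

[14] E. Hairer, C. Lubich, and G. Wanner, *Geometric Numerical Integration*, 2nd ed. Springer, 2006.

[15] L. Chizat and F. Bach, "On the global convergence of gradient descent for over-parameterized models using optimal transport," *NeurIPS*, 2018.

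[16] M. M. Derriennic, "Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés," *J. Approx. Theory*, vol. 31, 1981.
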